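\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\newcommand{\eps}{\varepsilon}

\title{Local Hypergraph Clustering with Perfect Recall and No Conductance Loss\\ using Geometric Capacity Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local hypergraph clustering seeks to recover a well-connected set $B$ from one of its nodes while reading little else. The hypergraph capacity releasing diffusion of Ibrahim and Gleich does this approximately. It needs each small subset of $B$ to have $\rho$ times more internal than external connections, where $\rho$ grows with the hyperedge size $k$, with $\log\vol(B)$, and with the inverse internal conductance. We propose a diffusion that releases capacity geometrically. For any constant $\rho>1$ and a sufficiently large constant gap between internal and external conductance, it leads from \emph{every} seed to a set that contains \emph{all} of $B$ and whose cut-to-volume ratio is \emph{at most} that of $B$. It reads $O(\vol(B)^{1+3/(2\rho)})$ hyperedges, whatever their size. We prove that deterministic algorithms need $\vol(B)^{1+\Omega(1/\rho)}$ reads. For logarithmic $\rho$ the number of reads is linear and the output exceeds $B$ by only a small fraction. Under the assumptions of Ibrahim and Gleich, this removes all false negatives and lowers the bound on false positives by a factor of order $k^2$.
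\end{abstract}

\section{Introduction}

Many questions about a large network concern only a small part of it. A local clustering algorithm takes a seed node and looks for the community around it, at a cost that depends on the community and not on the network. Spectral methods~\cite{ACL} do this from a single seed, but lose a square root in conductance. Flow methods~\cite{LR,AL,OZ} avoid that loss, but need a reference set that already overlaps the community well. The capacity releasing diffusion (CRD) of Wang et al.~\cite{CRD} is a flow method that starts from a single seed.

Often the relevant structure is carried by motifs, such as triangles, and the instances of a motif form a hypergraph~\cite{BGL}. Ibrahim and Gleich~\cite{IG} extended CRD to this setting under the name HG-CRD. Both CRD and HG-CRD assume that the target $B$ is \emph{smooth}: every subset holding at most half its volume is tied to the rest of $B$ at least $\rho$ times more strongly than to the outside. Both need $\rho$ to grow with $B$. Both guarantees allow the output to miss part of $B$ and to have worse conductance than $B$. For HG-CRD the error also grows with the hyperedge size $k$.

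In this paper, we present geometric CRD (G-CRD). It builds a single flow from the seed, and the capacity of a hyperedge grows geometrically with its label. The key fact is that the $j$th highest hyperedge leaving $B$ can divert only an $O(1/(\rho j))$ fraction of the flow. The total loss is therefore governed by a harmonic sum, in which $k$ does not appear. Write $W$ for the volume of $B$ and $b$ for the number of hyperedges it cuts. Our contributions, stated formally in section~\ref{sec:analysis}, are these:
\begin{itemize}
\item With constant smoothness and a constant conductance gap, we deterministically find a superset of $B$ whose cut-to-volume ratio is no larger, from any seed. Its volume is $O(W^{1+3/(2\rho)})$.
\item For $\rho$ of order $\log b$, the output is also close to $B$, and only $O(W)$ hyperedges are read. With polynomial post-processing, closeness needs only $\rho$ of order $\sqrt{\log W}$.
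\item We prove a deterministic lower bound of $\Omega(W^{1+1/(5\rho)})$ reads. Hence the optimal exponent is $1+\Theta(1/\rho)$, and logarithmic smoothness is necessary for a linear number of reads.
\end{itemize}

\section{Related Work}

We review the work that is closest in its guarantees or its techniques. Here $\phi_M$ denotes motif conductance, and $\phi^S$ is the least conductance of a cut in the hypergraph induced on $B$.

\subsection{Local Clustering}
For graphs, Zhu, Lattanzi and Mirrokni~\cite{ZLM} and Orecchia and Zhu~\cite{OZ} go beyond the Cheeger bound from a good seed when the target mixes quickly. The latter reach a constant multiple of the target's conductance. Recovery of the entire target is known in a random model~\cite{HFM}, and when a metric built from side information separates the target from the other nodes~\cite{SGP}.

\subsection{Local Hypergraph Clustering}
MAPPR~\cite{MAPPR} and the diffusion of Liu et al.~\cite{Liu} have Cheeger-type guarantees. Hyper-flow diffusion~\cite{HFD} and its thresholded variant~\cite{TL} handle submodular cut costs, with bounds independent of $k$. The $\ell_p$ version in~\cite{HFD} approaches a linear dependence on $\phi_M(B)$. These last bounds are inversely proportional to the fraction of $B$ covered by the seeds, so they say little about one seed. Veldt, Benson and Kleinberg~\cite{VBK} obtain conductance at most $\phi_M(B)$ when they are \emph{given} a reference set containing $B$.

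\subsection{Capacity Releasing Diffusion}
On graphs, CRD~\cite{CRD} assumes $\phi^S=\sigma_1\phi_M(B)$ and smoothness $\sigma_2\log W\log(1/\phi^S)$. With $\bar\sigma=\min(\sigma_1,\sigma_2)$, its false positives and false negatives have volume $O(W/\bar\sigma)$. An extra pass with parameter $\phi=\Omega(\phi_M(B))$ gives conductance $O(\phi)$, false positives $O(W\phi_M(B)/\phi)$, and false negatives $O(W/\sigma_1)$.

HG-CRD assumes $\phi^S=(k-1)\sigma_1\phi_M(B)$ and smoothness $\sigma_2\log((k-1)W)/\phi^S$. Its main theorem~\cite[Theorem 2]{IG} bounds both errors by $O(kW/\bar\sigma)$. It bounds the conductance by $O(k\phi)$ for a parameter $\phi=\Omega(\phi_M(B)/k)$.

\subsection{Key differences and borrowed ideas}
Under the hypotheses of~\cite{IG}, with $\bar\sigma$ at least a large constant and $B$ holding at most a third of the total volume, the guarantees compare as follows. Our own hypotheses are much weaker.
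\begin{center}
\begin{tabular}{lccc}\toprule
 & $\vol(B\setminus A)$ & $\vol(A\setminus B)$ & $\phi_M(A)$\\\midrule
HG-CRD~\cite{IG} & $O(kW/\bar\sigma)$ & $O(kW/\bar\sigma)$ & $O(\phi_M(B))$ at best\\
Theorem~\ref{thm:main}(b) & $0$ & $O(W/(k\bar\sigma))$ & at most $\phi_M(B)$\\\bottomrule
\end{tabular}
\end{center}

Tying capacity to labels is the idea of~\cite{CRD}. We use Lawler's hyperedge gadget~\cite{Lawler}, the advance--retreat scheme of Ahuja and Orlin~\cite{AO}, and volume growth across levels as in~\cite{OZ,HRW}. Our post-processing adapts cut improvement~\cite{LR,AL,VBK} and recursive partitioning~\cite{KVV}. Smoothness is a relative of the well-linkedness conditions in~\cite{Racke,GRST}, and the principle that minimum cuts avoid well-connected sets is familiar from~\cite{KT}. To our knowledge, the geometric schedule, its harmonic analysis, the resulting guarantees and the lower bound are new, even for graphs. We use no theorem of~\cite{CRD,IG}.

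\section{Local Cluster Quality}

Let $H=(V,\mathcal E)$ be a hypergraph without isolated nodes. Hyperedges have between $2$ and $k$ nodes and may be repeated. The degree $d(v)$ is the number of hyperedges containing $v$, and $\vol(S)=\sum_{v\in S}d(v)$. For any function $w$ on nodes, $w(S)$ denotes its sum over $S$.

\textbf{Motif conductance.} Let $\cut(S)$ count the hyperedges meeting both $S$ and $V\setminus S$, and put
\[
\phi_M(S)=\frac{\cut(S)}{\min(\vol(S),\vol(V\setminus S))},\qquad \psi(S)=\frac{\cut(S)}{\vol(S)}.
\]
The two agree when $\vol(S)\le\vol(V)/2$, which is the usual situation in local clustering.

\textbf{The target.} We fix a set $B$ with $W=\vol(B)$ and $b=\cut(B)\ge1$. A hyperedge is \emph{internal} if it lies inside $B$, and a \emph{boundary} hyperedge if $B$ cuts it. For $T\subseteq B$, let $\inn(T)$ count the internal hyperedges cut by $T$, and let $\out(T)$ count the boundary hyperedges meeting $T$. Thus $\inn(T)=\inn(B\setminus T)\le\vol(T)$. A subset $T\subseteq B$ is \emph{small} if $\vol(T)\le W/2$.

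\textbf{Local access.} An algorithm initially sees only the seed. A \emph{read} at a node already seen returns the next hyperedge in that node's list, with its nodes, or reports the end of the list. Only nodes that have been seen can be output. Running times assume constant-time access to the record of a node or hyperedge.

\section{A Geometric Capacity Releasing Diffusion for Hypergraphs}

The diffusion takes a seed $s\in B$, a connectivity parameter $\lambda\in(0,1]$, and a bound $U\ge W$.

\subsection{Node and hyperedge variables}
For each hyperedge $e$, create two auxiliary vertices and a \emph{middle arc} $(e^-,e^+)$. For each $v\in e$, add arcs $(v,e^-)$ and $(e^+,v)$ of infinite capacity. Each vertex $x$ of this network has a label $\ell(x)$, each arc has a flow $f$, and each node $v\in V$ holds a mass $m(v)\le d(v)$. All of these are integers, initially zero. Define
\[
L=4\Big\lceil 3+\frac{26\ln U}{\lambda}\Big\rceil,\qquad c(i)=8\ \ (0\le i<L),\qquad c(i+L)=\Big\lceil\frac98c(i)\Big\rceil .
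\]
The function $c$ is nondecreasing and satisfies
\begin{equation}\label{eq:c}
\tfrac98c(i)\le c(i+L)\le\tfrac54c(i).
\end{equation}
The middle arc of $e$ has capacity $c(\ell(e^-))$. A move $x\to y$ is \emph{residual} if $(x,y)$ is an arc with spare capacity or $(y,x)$ is an arc with positive flow.

\subsection{The algorithm}
G-CRD maintains a path $\pi$, initially $(s)$. In each step, with $x$ the last vertex of $\pi$, it applies the first rule that fits.
\begin{enumerate}
\item \textbf{Absorb.} If $x\in V$ and $m(x)<d(x)$, send one new unit from $s$ along $\pi$, add one to $m(x)$, and reset $\pi$ to $(s)$.
\item \textbf{Advance.} If some residual move $x\to y$ has $\ell(y)<\ell(x)$, append $y$ to $\pi$.
\item \textbf{Relabel.} Add one to $\ell(x)$. If $x\ne s$, remove $x$ from $\pi$.
\end{enumerate}
We write $M=m(V)$ for the total mass and $R=\{v\in V:\ell(v)\ge1\}$ for the \emph{explored set}. The stopping rules, given in section~\ref{sec:stop}, ensure that $B\subseteq R$. We then extract the output from $R$ by minimum cut computations.

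\subsection{Motivating Example}
Take two copies of the clique $K_n$, and a seed joined to one node of each. Either clique together with the seed is a target with $\psi(B)=O(n^{-2})$. Its small subsets satisfy both $\inn(T)=\Omega(\vol(T))$ and $\inn(T)\ge\out(T)$. The two targets share only the seed, so no output is close to both. Recovery from every seed thus needs a margin between $\inn$ and $\out$. This margin is our main assumption.

\subsection{G-CRD Analysis}\label{sec:analysis}
All proofs are in the supplementary material. The first result needs no assumption on $B$.

\begin{theorem}\label{thm:time}
After any positive number of steps, $\vol(R)\le M$, and G-CRD has used $O(M)$ reads and $O(kM(1+\ell(s)))$ time.
\end{theorem}

\begin{assumption}\label{a1}
Every small $T$ satisfies $\inn(T)-\out(T)\ge\lambda\vol(T)$, and $\sigma:=\lambda/\psi(B)\ge4$.
\end{assumption}

\begin{assumption}\label{a2}
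For a given $\rho\ge1$, every small $T$ satisfies $\inn(T)\ge\rho\out(T)$.
\end{assumption}

Assumption~\ref{a1} implies Assumption~\ref{a2} with $\rho=1$. Conversely, suppose that Assumption~\ref{a2} holds with $\rho>1$ and that $\inn(T)\ge\phi\vol(T)$ for all small $T$. Then the inequality in Assumption~\ref{a1} holds with $\lambda=(1-1/\rho)\phi$. So any constant $\rho>1$ suffices, together with a constant gap $\phi/\psi(B)\ge4\rho/(\rho-1)$.

\begin{theorem}\label{thm:mass}
Under Assumptions~\ref{a1} and~\ref{a2}, for every seed $s\in B$, the explored set contains $B$ whenever
\[
M>(1+16/\sigma)\,(3b)^{3/(2\rho)}\,W .
\]
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, and put $K=U^{1+3/(2\rho)}$. Given $\lambda,\rho,U$ and any seed $s\in B$, we can find a set $A$ with
\[
B\subseteq A\qquad\text{and}\qquad\psi(A)\le\psi(B)
\]
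in each of the following ways. All hidden constants are absolute.
\begin{enumerate}
\item[(a)] With no further assumption, a deterministic algorithm achieves $\vol(A)\le27K$. It uses $O(K)$ reads and $O(kK\log^2U/\lambda)+K^{1+o(1)}$ time.
\item[(b)] If $\eps:=1/\sigma+\ln(3b)/\rho\le1/250$, a deterministic algorithm achieves $\vol(A\setminus B)\le60\eps W$. It uses $O(W)$ reads and $O(kW\log W\log U/\lambda)+W^{1+o(1)}$ time.
\item[(c)] There is $\alpha=O(\sqrt{\log U})$ such that, if $\eps':=1/\sigma+\alpha/\max(\rho,\sigma)\le1/20$, a randomized algorithm achieves $\vol(A\setminus B)\le18\eps'W$. It uses $O(K)$ reads and $k\,U^{O(1)}$ time, and succeeds with probability at least $1-1/U$. If only reads are counted, this holds deterministically with $\alpha=1$.
\end{enumerate}
\end{theorem}

In each case $\phi_M(A)\le\phi_M(B)$ provided $\vol(A)\le\vol(V)/2$. In (b) this is automatic if $W\le\vol(V)/3$. If we know only that $W\le\vol(V)/2$, then (b) gives $\phi_M(A)\le\frac{1+60\eps}{1-60\eps}\phi_M(B)$. The theorem also gives \emph{exact} recovery, $A=B$, whenever every proper superset of $B$ within the stated volume bound has a larger ratio $\psi$.

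The next statement justifies the comparison with HG-CRD.

\begin{proposition}\label{prop:compare}
Let $H$ be $k$-uniform and $W\le\vol(V)/2$. If $B$ satisfies the two assumptions of~\cite{IG} with $\bar\sigma\ge16$, then Assumptions~\ref{a1} and~\ref{a2} hold with
\[
\lambda=\phi^S/4,\qquad\sigma=(k-1)\sigma_1/4,\qquad\rho=k\sigma_2\ln W/6 .
\]
In particular, $\eps\le20/(k\bar\sigma)$.
\end{proposition}

Finally, the exponent in Theorem~\ref{thm:main}(a) has the right form.

\begin{theorem}\label{thm:lower}
Let $\rho\ge2$ be even, and let $n\ge\max(\rho,8)$ and $q\ge12$ be integers. Put $\lambda=1/6$ and $U=4qn$. For every deterministic algorithm given these parameters, there are a multigraph, a target $B$ and a seed with the following properties.
\begin{itemize}
\item Assumptions~\ref{a1} and~\ref{a2} hold, $\sigma\ge q\rho/6$, $U/2\le W\le U$, and $W\le\vol(V)/3$.
\item The algorithm makes more than $(n/8)^{1+1/(5\rho)}$ reads, or it misses more than half of the volume of $B$.
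\end{itemize}
\end{theorem}

For fixed $q$ the bound is $\Omega(W^{1+1/(5\rho)})$. A deterministic algorithm with $O(W)$ reads therefore needs $\rho=\Omega(\log W)$, which matches Theorem~\ref{thm:main}(b).

\subsection{Theoretical Challenges}
\begin{itemize}
\item \emph{Large leakage.} The CRD analyses show that little mass ever leaves $B$. For constant $\rho$, almost all of it may leave. We compare the loss at each boundary hyperedge with the mass that is absorbed in $B$ or lost at lower levels. This gives a multiplicative recurrence that remains useful when the total loss is large.
\item \emph{Hyperedge size.} All nodes that send flow into a hyperedge have nearly the same label. We can therefore charge the hyperedge once, at one level, however many nodes it has.
\item \emph{The last nodes of $B$.} A bound on the total leakage cannot give perfect recall. We apply Assumption~\ref{a1} to the low-label part of $B$, and show that this part would receive more flow than it could absorb or pass on.
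\end{itemize}

\subsection{Running Time and Space Discussion}
The diffusion uses $O(kM)$ space. In Theorem~\ref{thm:main}(b) it does not use $\rho$, and $U$ enters only through $\log U$, so a crude bound on the volume is enough. Under the hypotheses of~\cite{IG}, it takes $O(kW\log W\log U/\phi^S)$ time, against the $O(k^2W\log(kW)/\phi^S)$ stated there. We save a factor of $k$, and pay one more logarithm and the final minimum cuts.

\section{Discussion}

Geometric release lets a diffusion from one seed cover a smooth cluster entirely. Among deterministic algorithms, its number of reads is optimal up to the constant in front of $1/\rho$ in the exponent. Our results are theoretical, and we report no experiments. We do not know whether randomization can lower the exponent, or whether high precision is possible in polynomial time when $\rho$ and $\sigma$ are both constant. An extension to submodular cut costs is also open.

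\section{Supplementary Material}

\subsection{Invariants and proof of Theorem~\ref{thm:time}}
Labels strictly decrease along $\pi$, so no label exceeds $\ell(s)$. The moves on $\pi$ stay residual until a unit is sent, and capacities only grow, so the flow is always feasible. A node is relabeled only when $m(v)=d(v)$. Hence $m(v)=d(v)$ on $R$, and $\vol(R)\le M$.

Only a full node, or an auxiliary vertex of a hyperedge containing a full node, can advance or be relabeled. Full nodes have total degree at most $M$. So there are at most $3M$ such vertices, with $O(kM)$ incident arcs.

Each such vertex $x$ scans its arcs with a pointer that is reset when $x$ is relabeled. A rejected move $x\to y$ cannot become usable before that reset. Indeed, $\ell(y)$ never falls, the capacity of $(x,y)$ changes only with $\ell(x)$, and flow moves from $y$ to $x$ only when $\ell(y)>\ell(x)$. Scanning and relabeling thus take $O(kM(1+\ell(s)))$ time. Every advance is undone by a relabel or belongs to one of at most $M+1$ paths, each of length at most $\ell(s)$.

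To test whether $m(v)<d(v)$, we read entry $m(v)+1$ of the list of $v$. This needs $O(M)$ reads in total, and it reveals all hyperedges meeting $R$. \qed

\medskip
Call $v\in e$ a \emph{sender} of $e$ if $f(v,e^-)>0$, and a \emph{receiver} if $f(e^+,v)>0$. Write $f(e)$ for the flow on the middle arc. Let $\ell_{\max}(e)$ and $\ell_{\min}(e)$ be the largest and smallest labels of the nodes of $e$. The lemmas on the diffusion hold after every step.

\begin{lemma}\label{lem:edge}
For every hyperedge $e$:
\begin{enumerate}
\item[(i)] senders have label at least $\max(1,\ell_{\max}(e)-2)$, and receivers have label at most $\ell_{\min}(e)+2$;
\item[(ii)] $f(e)\le c(\ell(v)+1)$ for each sender $v$;
\item[(iii)] if $\ell_{\max}(e)\ge\ell_{\min}(e)+4$, then $f(e)\ge c(\ell_{\max}(e)-2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x,y$ be adjacent vertices with $\ell(x)\ge\ell(y)+2$. Just before the last relabel of $x$, the move $x\to y$ went downhill, so it was not residual. No flow has moved from $y$ to $x$ since then. Thus, if $(y,x)$ is an arc, it has no flow. If $(x,y)$ is an arc, it is a middle arc with flow at least $c(\ell(x)-1)$.

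It follows that $\ell(e^-)\ge\ell_{\max}(e)-1$ and $\ell(e^+)\le\ell_{\min}(e)+1$. It also follows that senders have label at least $\ell(e^-)-1$, and receivers have label at most $\ell(e^+)+1$. A sender has made a downhill move, so its label is positive. This proves (i), and (ii) follows from $f(e)\le c(\ell(e^-))$. In (iii) we have $\ell(e^-)\ge\ell(e^+)+2$, so $f(e)\ge c(\ell(e^-)-1)\ge c(\ell_{\max}(e)-2)$.
\end{proof}

\subsection{Leakage and proof of Theorem~\ref{thm:mass}}
Assumptions~\ref{a1} and~\ref{a2} are in force here and in section~\ref{sec:stop}. For an integer $i$, define
\[
T_i=\{v\in B:\ell(v)\ge i\},\quad g_i=\min(\vol(T_i),\vol(B\setminus T_i)),\quad z_i=\vol(T_{i-2}\setminus T_{i+2}).
\]
Call level $i$ \emph{thin} if $z_i\le\lambda g_i/12$. The net flow out of $T_i$ through internal hyperedges is
\[
I_i=\sum_{e\text{ internal}}\ \sum_{v\in e\cap T_i}\big(f(v,e^-)-f(e^+,v)\big).
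\]

\begin{lemma}\label{lem:thin}
Any $L$ consecutive integers include a thin level. Each thin level $i\ge1$ satisfies
\[
I_i\ge c(i)\big(\inn(T_i)-\lambda g_i/6\big)\ge\tfrac56\,c(i)\inn(T_i).
\]
\end{lemma}
\begin{proof}
Consider the multiples $i$ of $4$ that are not thin. If $T_i$ is small, then $\vol(T_{i-2})>(1+\lambda/12)\vol(T_{i+2})$. The sets are nested, their volumes are integers at most $W$, and $\ln(1+\lambda/12)\ge\lambda/13$. So there are at most $1+13\ln W/\lambda$ such levels. If $T_i$ is not small, then $\vol(B\setminus T_{i+2})>(1+\lambda/12)\vol(B\setminus T_{i-2})$, and the same count applies. The total is less than $L/4$, which proves the first claim.

An internal hyperedge not cut by $T_i$ contributes zero to $I_i$. Now let $e$ be cut by $T_i$. If $e$ avoids $T_{i-2}\setminus T_{i+2}$, then $\ell_{\max}(e)\ge i+2$ and $\ell_{\min}(e)\le i-3$. By Lemma~\ref{lem:edge}, its senders are in $T_i$, its receivers are not, and it contributes $f(e)\ge c(i)$.

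At most $z_i$ cut hyperedges remain. One of these contributes negatively only if it has a sender outside $T_i$, and then its contribution is at least $-f(e)\ge-c(i)$. Hence $I_i\ge c(i)(\inn(T_i)-2z_i)$. Finally, $\inn(T_i)\ge\lambda g_i$ by Assumption~\ref{a1}.
\end{proof}

For a boundary hyperedge $e$, let $y_e=\sum_{v\in e\cap B}f(v,e^-)$. Call $e$ \emph{leaking} if $y_e>0$, and in that case let $a_e$ be the least label of a sender of $e$ in $B$. Lemma~\ref{lem:edge} gives $y_e\le c(a_e+1)$. Let $p\le b$ be the number of leaking hyperedges, and put
\[
Y=m(B)+\sum_e y_e .
\]
All mass enters at $s\in B$, so $M\le Y$. For every $i\ge1$,
\begin{equation}\label{eq:cons}
I_i\le m(B\setminus T_i)+\sum_{e\text{ leaking},\ a_e<i}y_e\le Y .
\end{equation}
If $s\in T_i$, this follows from conservation of flow on $B\setminus T_i$, after dropping the inflow from boundary hyperedges. Otherwise $T_i$ is empty and $I_i=0$.

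Let $\mu\ge0$ be the largest $i$ for which $T_i$ is not small. The next lemma is the central estimate.

\begin{lemma}\label{lem:leak}
$Y\le(3b)^{3/(2\rho)}\big(m(B)+p\,c(\mu+L)\big)$.
\end{lemma}
\begin{proof}
Number the leaking hyperedges so that $a_1\ge\dots\ge a_p$. Put $Y_j=m(B)+\sum_{t\ge j}y_t$, so that $Y_1=Y$. Let $J$ be the number of indices with $a_j\ge\mu+L$.

Fix $j\le J$, and choose a thin level $i$ with $a_j-L<i\le a_j$. Then $i>\mu$, so $T_i$ is small. The first $j$ leaking hyperedges all meet $T_i$, so $\inn(T_i)\ge\rho j$ by Assumption~\ref{a2}. None of them appears in the sum in~\eqref{eq:cons}. By Lemma~\ref{lem:thin},
\[
\tfrac56\,c(i)\,\rho j\le I_i\le Y_{j+1}.
\]
On the other hand, $y_j\le c(a_j+1)\le c(i+L)\le\frac54c(i)$. Therefore
\[
Y_j=Y_{j+1}+y_j\le\Big(1+\frac3{2\rho j}\Big)Y_{j+1}.
\]
Since $\sum_{j\le b}1/j\le\ln(3b)$, multiplying over $j\le J$ gives $Y\le(3b)^{3/(2\rho)}Y_{J+1}$. For $j>J$ we have $y_j\le c(\mu+L)$, which bounds $Y_{J+1}$ as required.
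\end{proof}

Let $i_0\ge0$ be the least level with $c(i_0)\ge8/\lambda$. By~\eqref{eq:c} and $c(0)=8$, we have $c(i_0)\le10/\lambda$.

\begin{lemma}\label{lem:fill}
If $i\ge i_0$ and $\mu\ge i+L$, then every node of $B$ has label greater than $i$.
\end{lemma}
\begin{proof}
Choose a thin level $j$ with $i<j\le i+L$. The set $D=B\setminus T_j$ is small, since $j\le\mu$. Each leaking hyperedge with $a_e<j$ meets $D$ and has $y_e\le c(j)$. Lemma~\ref{lem:thin} and~\eqref{eq:cons} give
\[
c(j)\big(\inn(D)-\lambda\vol(D)/6\big)\le\vol(D)+c(j)\out(D).
\]
By Assumption~\ref{a1}, $\frac56c(j)\lambda\vol(D)\le\vol(D)$. As $c(j)\lambda\ge8$, the set $D$ is empty.
\end{proof}

\begin{lemma}\label{lem:height}
$c(\ell(s))\le\max\big(\frac32Y,\ c(\mu+L)\big)$.
\end{lemma}
\begin{proof}
We may assume $\ell(s)\ge\mu+L$. Choose a thin level $i$ with $\ell(s)-L<i\le\ell(s)$. The set $T_i$ is small and nonempty, so $\inn(T_i)\ge1$. Thus $\frac56c(i)\le I_i\le Y$, while $c(\ell(s))\le\frac54c(i)$.
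\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Suppose $B\not\subseteq R$. By Lemma~\ref{lem:fill}, $\mu<i_0+L$. Then~\eqref{eq:c}, Lemma~\ref{lem:leak} and $b/\lambda=W/\sigma$ give
\begin{equation}\label{eq:before}
c(\mu+L)\le16/\lambda,\qquad M\le Y\le(1+16/\sigma)(3b)^{3/(2\rho)}W.
\end{equation}
This is the contrapositive of the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:stop}
We use two published algorithms.
\begin{itemize}
\item A maximum flow in a directed network with $N$ arcs and polynomially bounded integer capacities can be found deterministically in time $N^{1+o(1)}$~\cite{Brand}.
\item In a hypergraph on $N$ nodes, the minimum of $\cut(S)/\min(|S|,N-|S|)$ can be approximated within a factor $O(\sqrt{\log N})$ in randomized polynomial time, and the algorithm returns the set~\cite{LM}. Only part (c) uses this.
\end{itemize}
For node weights $w$, minimizing $\cut(X)-w(X)$ over $X\subseteq R'$ is a minimum cut problem with $O(\vol(R'))$ arcs. To build it, give the middle arcs capacity one and merge $V\setminus R'$ into the sink. Then join each $v\in R'$ to the source or to the sink, according to the sign of $w(v)$, with capacity $|w(v)|$.

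\begin{lemma}\label{lem:split}
Let $B\subseteq R'$, and suppose $|w(v)|\le\lambda d(v)/2$ on $B$. Every minimizer $X\subseteq R'$ of $\cut(X)-w(X)$ contains $B$ or is disjoint from $B$. If $w(B)>b$, it contains $B$.
\end{lemma}
\begin{proof}
Suppose $X$ splits $B$, and let $T$ be a small one of the two parts. Move $T$ to the other side. This uncuts $\inn(T)$ hyperedges, and only boundary hyperedges meeting $T$ can become cut. The objective changes by at most $-\inn(T)+\out(T)+\lambda\vol(T)/2<0$, a contradiction. If $X$ is disjoint from $B$, adding $B$ changes the objective by at most $b-w(B)$.
\end{proof}

\begin{lemma}\label{lem:round}
Given the seed, a set $R'\supseteq B$, and the hyperedges meeting $R'$, we can find $A$ with $B\subseteq A\subseteq R'$ and $\psi(A)\le\psi(B)$. This takes deterministic time $O(k\vol(R'))+\vol(R')^{1+o(1)}$.
\end{lemma}
\begin{proof}
Put $\delta=1/(2\vol(R')^2)$. For a multiple $t$ of $\delta$ in $[-\delta,\lambda/2]$, let $X_t$ minimize $\cut(X)-t\vol(X)$ over $X\subseteq R'$. The set $X_{-\delta}$ is empty. By Lemma~\ref{lem:split}, $s\in X_t$ whenever $t>\psi(B)$. This covers the largest allowed $t$, because $\lambda/2\ge2\psi(B)\ge\psi(B)+\delta$.

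Bisect, keeping $s$ outside the minimizer at the lower end and inside it at the upper end. After $O(\log\vol(R'))$ minimum cuts, we have a value $t\ge0$ with $s\in X_t$ and $s\notin X_{t-\delta}$. Thus $t\le\psi(B)+\delta$.

Put $A=X_t$. It contains $s$, so it contains $B$. Comparison with the empty set gives $\psi(A)\le t\le\psi(B)+\delta$. Distinct fractions with denominators at most $\vol(R')$ differ by at least $2\delta$. Hence $\psi(A)\le\psi(B)$.
\end{proof}

In each part, it remains to find a superset of $B$ inside $R$ that obeys the volume bound.

\begin{proof}[Proof of part (a)]
Stop as soon as $M\ge26K$ or $c(\ell(s))\ge39K$. While $B\not\subseteq R$, inequality~\eqref{eq:before} gives $M\le Y\le5\cdot3^{3/2}K<26K$. It also gives $c(\mu+L)\le4W$, since $\lambda\ge4/W$. By Lemma~\ref{lem:height}, neither stopping condition holds at such a time.

So at termination $B\subseteq R$ and $\vol(R)\le M\le27K$. By~\eqref{eq:c}, $\ell(s)=O(L\log U)$ throughout. Theorem~\ref{thm:time} and Lemma~\ref{lem:round} finish the proof.
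\end{proof}

\begin{proof}[Proof of part (b)]
Put $h=i_0+2L$. Stop as soon as $M\ge1$ and the nodes of $V$ with label at least $h$ have volume at least $M/2$. We first claim that, as long as $\mu\le h+L$,
\begin{equation}\label{eq:pure}
M\le Y\le(1+60\eps)\,m(B)\le\tfrac54m(B).
\end{equation}
If $\mu=0$, then $T_1$ is small and meets every leaking hyperedge. Hence $p\le\out(T_1)\le\vol(T_1)/\rho\le\eps\,m(B)$, and $c(L)=9$. If $\mu\ge1$, then $m(B)>W/2$ and $c(\mu+L)\le(5/4)^4\cdot10/\lambda<25/\lambda$. In both cases $p\,c(\mu+L)\le50\eps\,m(B)$. Lemma~\ref{lem:leak} gives $Y\le\exp(3\eps/2)(1+50\eps)m(B)$, which implies~\eqref{eq:pure}.

A step increases $\mu$ by at most one. If $\mu$ reaches $h+L$, then all labels in $B$ exceed $h$ by Lemma~\ref{lem:fill}, and $M\le\frac54W$. The algorithm then stops. Thus $\mu\le h+L$ and~\eqref{eq:pure} hold throughout the run. Lemma~\ref{lem:height} gives $c(\ell(s))=O(W)$, so $\ell(s)=O(L\log W)$. By Theorem~\ref{thm:time}, the run ends within the stated bounds, and $\vol(R)\le(1+60\eps)W$.

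Suppose that $B\not\subseteq R$ at termination, so that $\mu<i_0+L$. Choose a thin level $j$ with $i_0+L<j\le h$. The set $T_j$ is small and contains $T_h$. Therefore
\[
\frac56\cdot\frac8\lambda\cdot\lambda\vol(T_h)\le I_j\le Y\le\frac54M,
\]
which gives $\vol(T_h)\le3M/16$. Also, $\vol(R\setminus B)\le M-m(B)\le M/4$. The nodes with label at least $h$ then have volume at most $7M/16$, contradicting the stopping rule. So $B\subseteq R$, and Lemma~\ref{lem:round} applies.
\end{proof}

\begin{proof}[Proof of part (c)]
Obtain $R\supseteq B$ as in (a). No further reads are needed. For $P\subseteq R$, let $\cut_P$ count only the hyperedges contained in $P$. Volumes still refer to $H$.

For $|P|\ge2$, we need a set $S\subset P$ with $0<\vol(S)\le\vol(P)/2$ whose ratio $t_P=\cut_P(S)/\vol(S)$ is within a factor $\alpha$ of the least possible. Exhaustive search gives $\alpha=1$. To apply~\cite{LM}, replace each node $v$ by $d(v)$ twins, all lying in the hyperedges of $v$. Bind the twins together by more than $\alpha\vol(P)^2$ copies of a new hyperedge. The optimum is at most $\vol(P)$, so an $\alpha$-approximate cut separates no twins. Repetition makes all calls succeed with probability at least $1-1/U$.

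\emph{Splitting.} Let $X\subseteq P$ minimize $\cut_P(X)+t_P\vol(X\triangle S)$, taking $X=S$ if $S$ is a minimizer. This is again a minimum cut problem. Neither $\emptyset$ nor $P$ is better than $S$, so $X$ is a proper nonempty subset. Split $P$ into the children $X$ and $P\setminus X$. Starting from $R$, continue down to single nodes. This produces fewer than $2|R|$ pieces.

Let $n_P$ count the internal hyperedges contained in $P$ that $X$ cuts. Let $T$ be the part of $B$ in either child, and let $\out_P(T)$ count the boundary hyperedges contained in $P$ that meet $T$. Moving $T$ to the other child cannot improve the objective, so
\begin{equation}\label{eq:move}
n_P\le\out_P(T)+t_P\vol(T).
\end{equation}

\emph{A good piece exists.} Put $t^*=\max(\lambda,(\rho/3-1)b/W)$. Start at $R$. While the current piece $P$ has $|P|\ge2$ and $t_P<t^*$, descend to the child holding more than half the volume of $B$. We claim that this child exists.

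If $t^*=\lambda$, then by induction $B\subseteq P$. Indeed, a split of $B$ would make~\eqref{eq:move}, applied to its small side, contradict Assumption~\ref{a1}.

Otherwise, suppose that neither child of $P$ holds more than half. Then $B$ is the disjoint union of three small sets: $B\setminus P$ and the two nonempty parts in the children of $P$. Sum~\eqref{eq:move} along the descent, using the child not taken, and either child at $P$. The sets $T$ in this sum are disjoint and do not exhaust $B$. A boundary hyperedge is counted at most once, because after being counted it lies in no later piece. So the sum $Z$ of the left sides satisfies $Z<b+t^*W=\rho b/3$.

Every internal hyperedge cut by one of the three sets is counted in $Z$, and every boundary hyperedge meets one of them. Assumption~\ref{a2} now gives $\rho b\le3Z$, a contradiction. This proves the claim.

Let $P^*$ be the piece where the descent ends. If $P^*\not\subseteq B$, then $|P^*|\ge2$ and
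\[
t^*\le t_{P^*}\le\frac{\alpha b}{\min(\vol(P^*\cap B),\vol(P^*\setminus B))}.
\]
We have $t^*W/b=\max(\sigma,\rho/3-1)\ge\max(\rho,\sigma)/6$. The minimum above is thus at most $6\alpha W/\max(\rho,\sigma)<W/2$. As $\vol(P^*\cap B)>W/2$, we conclude in all cases that
\[
\vol(P^*\setminus B)\le6\alpha W/\max(\rho,\sigma).
\]

\emph{Completing the piece.} For each piece $P$, put $w_P(v)=\lambda d(v)/2$ on $P$ and $w_P(v)=-\lambda d(v)/4$ elsewhere. Let $X_P\subseteq R$ minimize $\cut(X)-w_P(X)$. Among the sets $X_P$ that contain $s$, let $R'$ have least volume.

For $P=P^*$ we have $w_P(B)\ge\lambda W/8>b$. By Lemma~\ref{lem:split}, $X_{P^*}$ contains $B$, so $R'$ exists, and $R'$ contains $B$ as well. Comparing $X_{P^*}$ with $B$ gives $-w_{P^*}(X_{P^*}\setminus B)\le b$. Hence
\[
\vol(R'\setminus B)\le\vol(X_{P^*}\setminus B)\le4b/\lambda+3\vol(P^*\setminus B)\le18\eps'W .
\]
Apply Lemma~\ref{lem:round} to $R'$.
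\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}
Let $\vol_B$ denote volume counted with internal hyperedges only. In our notation, the assumptions of~\cite{IG} are $\phi^S=(k-1)\sigma_1b/W$ and the following: for small $T$, at least $\Lambda\out(T)$ hyperedges meet both $T$ and $B\setminus T$, where $\Lambda=\sigma_2\log((k-1)W)/\phi^S$. The latter implies $\inn(T)\ge(\Lambda-1)\out(T)$.

Let $n_0\ge1$ be the number of internal hyperedges. Then $\vol_B(B)=kn_0$, and each node has internal degree at most $n_0\le kn_0/2$. So $B$ can be split into two parts, each of internal volume at least $kn_0/3$. This gives $\phi^S\le3/k$. Also $\phi^S\le1$ and $W\ge3$. Hence $\Lambda\ge k\sigma_2\ln W/3$, and Assumption~\ref{a2} holds with $\rho=k\sigma_2\ln W/6\ge k$.

Let $T$ be small. If $\vol_B(T)\le\vol_B(B\setminus T)$, then
\[
\vol(T)\le\vol_B(T)+(k-1)\out(T)\le\inn(T)/\phi^S+\inn(T)\le2\inn(T)/\phi^S .
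\]
Otherwise, since $(k-1)b\le W/16$, we have $\vol(T)\ge(W-(k-1)b)/2\ge2(k-1)b$. Then
\[
\vol(T)\le\vol(B\setminus T)\le\inn(T)/\phi^S+(k-1)b\le\inn(T)/\phi^S+\vol(T)/2 .
\]
In both cases $\inn(T)-\out(T)\ge\inn(T)/2\ge\phi^S\vol(T)/4$. This gives the stated $\lambda$ and $\sigma$. Finally, $\ln(3b)\le2\ln W$, so $\eps\le8/(k\sigma_1)+12/(k\sigma_2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{A tree of truncated cubes.} Put $r=\rho/2$ and $N=\binom{4r}{r}$. A \emph{block} is the graph on the subsets of $\{1,\dots,4r\}$ of size at most $r$, in which two sets are adjacent if they differ in one element. For the analysis, orient each edge toward the larger set. The empty set is the root, and the $N$ sets of size $r$ are the tops.

Start with a block of generation $0$ rooted at $s$. Make each top of a block of generation $t$ the root of a new block of generation $t+1$. Call the resulting infinite graph $\Gamma$. A block has at most $\frac32rN\le N^2$ edges, so generation $t$ has at most $N^{t+2}$ edges.

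Run the algorithm on $\Gamma$ for at most $Q=\lfloor(n/8)^{1+1/(5\rho)}\rfloor$ reads. We may assume it makes at least one. Let $F$ be the subgraph formed by the revealed edges.

\emph{Choosing the target.} In every block, choose one of the $4r$ coordinates uniformly and independently. Declare $s$ \emph{kept}. Any other node is kept if, in the block where it is not the root, the root is kept and the node avoids the chosen coordinate. A root of generation $t$ is kept with probability $(3/4)^t$.

Let $p_0$ and $b_0$ count the edges of $F$ with two kept ends and with exactly one kept end. An edge has a kept end only if the root of its block is kept. It has exactly one only if, in addition, its direction is the chosen coordinate. So an edge of generation $t$ contributes at most $(1+\frac\rho{4r})(3/4)^t=\frac32(3/4)^t$ to the expectation of $p_0+\rho b_0$.

Put $\beta=\ln(4/3)/\ln N$. From $\ln N\le r(1+\ln4)$ we get $\beta\ge1/(5\rho)$. Choose $\tau$ with $N^\tau\le Q<N^{\tau+1}$, so that $(3/4)^{\tau+1}\le Q^{-\beta}$. Separate the generations $t\le\tau-2$ from the rest. Since $3N/4\ge3$, the sum over those generations is at most $3/2$ times its last term. Therefore
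\[
\mathbb E[p_0+\rho b_0]\le\tfrac32\Big(\tfrac32N^\tau(\tfrac34)^{\tau-2}+Q(\tfrac34)^{\tau-1}\Big)\le8Q^{1-\beta}\le n .
\]
Fix a choice of coordinates with $p_0+\rho b_0\le n$.

Let $B_0$ be the set of kept nodes of $F$. For $v\in B_0$, let $p_v$ and $b_v$ count its kept and unkept neighbors in $F$. Call $v$ \emph{complete} if all its edges in $\Gamma$ belong to $F$. Extend $F$ by two new nodes $x,x'$ as follows:
\begin{itemize}
\item join each incomplete $v\in B_0$ to $x$ by $2p_v+\rho b_v$ parallel edges;
\item join $x$ to $x'$ by $qn$ parallel edges;
\item join $x'$ by one edge to a new clique of volume at least $2U$.
\end{itemize}
Put $B=B_0\cup\{x,x'\}$. Then $b=b_0+1\le2n/\rho$, and
\[
2qn\le W\le2qn+10p_0+(2\rho+1)b_0+1\le2qn+10n+1<4qn .
\]
This gives the claims on $W$, and $\sigma=W/(6b)\ge q\rho/6\ge4$. The nodes $x,x'$ hold more than half the volume of $B$.

\emph{Checking the assumptions.} Let $T$ be small. It cannot contain both $x$ and $x'$. If it contains one of them, then $\inn(T)\ge qn\ge\max(\rho b,\vol(T)/3)$.

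Suppose instead that $T\subseteq B_0$, and orient the new edges from $B_0$ toward $x$. The \emph{surplus} of a node is its out-degree minus its in-degree, counting internal edges only. The total surplus of $T$ is at most $\inn(T)$.

A complete node has at least $3r$ outgoing internal edges and at most $r$ incoming ones, so its surplus is at least $2r=\rho$. It has $b_v=1$ and degree at most $5r$. An incomplete node has surplus at least $p_v+\rho b_v$ and degree $3p_v+(\rho+1)b_v$. In either case the surplus is at least $\max(\rho b_v,d(v)/3)$.

Thus every small $T$ satisfies $\inn(T)\ge\max(\rho\out(T),\vol(T)/3)$. As $\rho\ge2$, this implies $\inn(T)-\out(T)\ge\vol(T)/6$.

\emph{The run is unchanged.} Begin each node's list with the edges that were read at that node, in the same order. No node whose list was reported to end has received a new edge. So the first $Q$ reads get the same answers as on $\Gamma$. An algorithm that makes no more reads never sees $x$ or $x'$. \qed

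\medskip
All degrees in $\Gamma$ are $O(\rho)$. There, a degree query or a random access to a list can be simulated by $O(\rho)$ reads. Allowing such queries therefore weakens the lower bound by at most a factor $O(\rho)$.

\end{document}
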